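# Exact Farkas-Type Results and Duality for DC Programs without the Closedness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a DC inequality $f-g\ge\alpha$ is a consequence of a cone-convex system. Under a closedness condition, the Farkas lemma of Dinh, Vallet and Nghia provides an exact multiplier for every slope $x^*\in\operatorname{dom}g^*$. We replace this condition by hypotheses on $g$ and on the space. If the space is a reflexive Banach space, $g$ is Fréchet differentiable and $\operatorname{dom}g^*$ has nonempty interior, then the inequality holds if and only if exact multipliers exist for a dense set of slopes. No constraint qualification is needed. For Fréchet differentiable $g$ on a Banach space, reflexivity and the interior condition are both necessary for this to be true for all systems. In $\mathbb R^n$, under the same hypotheses on $g$, the multipliers exist on an open set of slopes of full measure and can be chosen of class $C^\infty$. In both settings we obtain a Toland-Fenchel-Lagrange duality theorem with dual attainment. Versions for nonsmooth $g$ are proved under other hypotheses.

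*Keywords:* Farkas lemma, DC programs, Toland-Fenchel-Lagrange duality, closedness condition, Monge-Ampère measure

*Mathematics Subject Classification:* 90C26, 90C46, 49N15, 46B10

## 1. Introduction

Farkas-type results express, by means of multipliers, that an inequality holds on the solution set of a system. Let $f,g$ be convex functions and $h$ an $S$-convex mapping, and consider the implication

$$\text{(F1)}\qquad x\in C,\ h(x)\in -S\ \Longrightarrow\ f(x)-g(x)\ge\alpha .$$

Dinh, Vallet and Nghia [7, Theorems 4.2, 4.6 and 5.8] proved that, under a closedness condition (CC), statement (F1) holds if and only if every slope $x^*\in\operatorname{dom}g^*$ admits a multiplier $\lambda\in S^+$ with

$$f(x)+\lambda h(x)\ge\langle x^*,x\rangle-g^*(x^*)+\alpha\qquad\forall x\in C. \tag{1}$$

They also gave dual forms of (1) and the corresponding duality theorems, which build on Toland's duality [18] (see also [6]). Under a weaker condition (CC1), in reflexive Banach spaces, they obtained an asymptotic version with sequences of multipliers [7, Theorem 4.1].

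Related work goes in three directions. Qualification conditions that are sufficient, or necessary and sufficient, for Farkas lemmas for convex and DC systems are found in [2], [4], [8], [9]. Qualification conditions are removed in [3], at the price of limiting certificates. Exact results without qualification are available when the form of the certificate is changed: see facial reduction [1], [17] and, for linear equations on cones, [14].

Here we keep (1) unchanged, with no limit, no tolerance and no perturbation of the constraints. We ask instead for which slopes it can be satisfied. Not all slopes are needed to recover (F1), and the shape of $g$ can force enough of them to have multipliers. The main results are the following.

* Let $X$ be a Banach space and $g$ Fréchet differentiable. Then (F1) is equivalent, for all data, to the solvability of (1) on a dense set of slopes if and only if $X$ is reflexive and $\operatorname{int}\operatorname{dom}g^*\neq\emptyset$ (Theorem 4.3).
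* If $X=\mathbb R^n$, $g$ is differentiable and $\operatorname{int}\operatorname{dom}g^*\ne\emptyset$, then "dense" improves to "open and of full measure", with multipliers depending smoothly on the slope (Theorem 4.5). We also characterize the finite convex functions $g$ for which the slope $\nabla g(y)$ works for almost every $y$, whatever the data (Theorem 4.6).
* Let $X$ be locally convex and $g$ possibly nonsmooth. Suppose that $g^*$ is Mackey continuous at each point of its domain, and that either $g$ has a point of continuity or (CC1) holds. Then the slopes with exact multipliers suffice to recover (F1) (Theorem 4.1). In reflexive Banach spaces the hypothesis on $g^*$ is met after adding $\|\cdot\|^2$ to both $f$ and $g$.

These results exchange (CC) for other hypotheses, so they do not contain [7, Theorem 4.6] for arbitrary $g$. Their gain is that they apply to arbitrarily degenerate consistent systems, including some for which the dual problem of [7] has an infinite gap (Example 5.2). To our knowledge, Farkas lemmas of this kind have not appeared before.

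Section 2 fixes the notation, and Section 3 contains local existence results for multipliers. The Farkas lemmas are proved in Section 4 and applied to duality in Section 5. Section 6 treats the convex setting.

## 2. Preliminaries

The framework is that of [7]. The spaces $X,Z$ are real Hausdorff locally convex spaces, $C\subset X$ is closed and convex, and $S\subset Z$ is a closed convex cone with dual cone $S^+$. The mapping $h:X\to Z$ is $S$-convex, and $\lambda h:=\lambda\circ h$ is lower semicontinuous (l.s.c.) for each $\lambda\in S^+$. The functions $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper, l.s.c. and convex. We put

$$A:=C\cap h^{-1}(-S),\qquad F:=f+\delta_A,$$

and assume $A\cap\operatorname{dom}f\ne\emptyset$. We then call $(Z,S,C,h,f)$ **admissible data**. The set $A$ is closed and convex. Throughout, $\alpha\in\mathbb R$ and $+\infty-(+\infty)=+\infty$. Thus

$$\text{(F1)}\iff F\ge g+\alpha\iff F^*\le g^*-\alpha. \tag{2}$$

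Unless stated otherwise, $X^*$ carries the Mackey topology $\tau(X^*,X)$. Its dual is then $X$, and the closure of a convex subset of $X^*\times\mathbb R$ is its weak\* closure. We write

$$\Omega:=\operatorname{int}\operatorname{dom}g^*.$$

If $X$ is a reflexive Banach space, the Mackey topology is the norm topology and $g^*$ is continuous on $\Omega$. Standard facts of convex analysis are used as in [13], [15], [20].

Let $K:=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*$ and $E:=\operatorname{epi}f^*+K$. The set $E$ is convex. With no qualification condition, one has (see [7, (1) and (4)])

$$\operatorname{cl}K=\operatorname{epi}\delta_A^*,\qquad \operatorname{cl}E=\operatorname{epi}F^*. \tag{3}$$

Condition **(CC)** says that $E$ is closed. Condition **(CC1)** says that $\operatorname{epi}f^*+\operatorname{cl}K$ is closed, that is, $\operatorname{epi}F^*=\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$.

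For a triple $m=(\lambda,u,v)\in S^+\times X^*\times X^*$, set

$$\Phi(x^*,m):=f^*(u)+(\lambda h)^*(v)+\delta_C^*(x^*-u-v).$$

The function $\Phi$ is jointly convex, because each term is a supremum of affine functions of $(x^*,m)$. Moreover, $(x^*,r)\in E$ if and only if $\Phi(x^*,m)\le r$ for some $m$. Define

$$M:=\{x^*\in\operatorname{dom}g^*\mid \Phi(x^*,m)\le g^*(x^*)-\alpha\text{ for some }m\},$$

$$M':=\{x^*\in\operatorname{dom}g^*\mid (1)\text{ holds for some }\lambda\in S^+\}.$$

The Fenchel-Young inequality gives $M\subset M'$. Statements (F3) and (F7) of [7] read $M'=\operatorname{dom}g^*$ and $M=\operatorname{dom}g^*$, respectively. Our existence results concern the smaller set $M$, and our counterexamples concern the larger set $M'$.

For $D\subset\operatorname{dom}g^*$, put

$$g_D(x):=\sup_{x^*\in D}\{\langle x^*,x\rangle-g^*(x^*)\}.$$

We say that $D$ **determines $g$ on** $B\subset X$ if $g_D=g$ on $B$.

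**Lemma 2.1.**

(i) *If a subset of $M'$ determines $g$ on $A\cap\operatorname{dom}f$, then* (F1) *holds.*

(ii) *If $X$ is a reflexive Banach space and $\Omega\ne\emptyset$, then every dense subset $D$ of $\operatorname{dom}g^*$ determines $g$ on $X$.*

**Proof.** (i) For $x\in A\cap\operatorname{dom}f$ we have $\lambda h(x)\le0$ for all $\lambda\in S^+$. Hence (1) gives $f(x)\ge g_{M'}(x)+\alpha=g(x)+\alpha$.

(ii) Continuity of $g^*$ on $\Omega$ gives $g_D\ge g_\Omega$. Let $x^*\in\operatorname{dom}g^*$, $y^*\in\Omega$ and $0<t<1$. Then $(1-t)x^*+ty^*\in\Omega$, and so

$$g_\Omega(x)\ge(1-t)[\langle x^*,x\rangle-g^*(x^*)]+t[\langle y^*,x\rangle-g^*(y^*)].$$

Letting $t\downarrow0$ and taking the supremum over $x^*$, we get $g_\Omega\ge g^{**}=g$. The inequality $g_D\le g$ always holds. □

## 3. Local existence of multipliers

In this section we assume that (F1) holds.

If $x\in\operatorname{int}A$, then $f$ and $F$ agree near $x$, so $\partial F(x)=\partial f(x)$. By (2), it follows that

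$$x\in\operatorname{int}A,\ x^*\in\partial F(x)\ \Longrightarrow\ \Phi\big(x^*,(0,x^*,0)\big)=f^*(x^*)=F^*(x^*)\le g^*(x^*)-\alpha. \tag{4}$$

The next two lemmas are the mechanism behind our results. If multipliers are missing on an open set of slopes, then the last inequality in (2) is an equality there. When these slopes are attained on an open set of points, this equality forces the constraints to be inactive, and the zero multiplier works.

**Lemma 3.1.** *If $U\subset\Omega$ is open and $U\cap M=\emptyset$, then $F^*=g^*-\alpha$ on $U$.*

**Proof.** The set $\{(x^*,r)\mid x^*\in U,\ r<g^*(x^*)-\alpha\}$ is open, because $g^*$ is l.s.c. It misses $E$, because $U\cap M=\emptyset$. By (3), it misses $\operatorname{epi}F^*$. Hence $F^*\ge g^*-\alpha$ on $U$, and (2) gives equality. □

**Lemma 3.2.** *Let $U\subset\Omega$ be open, with $F^*=g^*-\alpha$ on $U$. Suppose that $x\in X$ has a neighborhood $V$ such that $\partial g(y)\cap U\ne\emptyset$ for all $y\in V$. Then $\partial g(x)\cap U\subset M$.*

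**Proof.** Let $y\in V$ and $y^*\in\partial g(y)\cap U$. Then $y^*$ minimizes $g^*-\langle\cdot,y\rangle$. It is therefore a local, and hence global, minimizer of the convex function $F^*-\langle\cdot,y\rangle$. Thus $y^*\in\partial F(y)$, and in particular $y\in A$. This shows that $x\in\operatorname{int}A$ and $\partial g(x)\cap U\subset\partial F(x)$. Now apply (4). □

The slopes without multipliers can be located precisely when $\operatorname{int}E\neq\emptyset$. This is the case if $f^*$ is finite and continuous at some point, or if $C$ is weakly compact. By (2) and (3), it is also the case if $X=\mathbb R^n$ and $\Omega\ne\emptyset$. Put

$$\Gamma:=\{x\in A\mid f(x)-g(x)=\alpha\}.$$

**Proposition 3.3.** *Suppose that $\operatorname{int}E\ne\emptyset$, and let $x^*\in\Omega$.*

(i) *$F^*$ is continuous at $x^*$, and $(x^*,r)\in E$ for every $r>F^*(x^*)$.*

(ii) *$F^*(x^*)=g^*(x^*)-\alpha$ if and only if $x^*\in\partial g(\Gamma)$. In that case, $\partial F^*(x^*)=\{x\in\Gamma\mid x^*\in\partial g(x)\}$.*

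(iii) *If $x\in\Gamma$ and $x^*\in\partial g(x)$, then $x^*\in M$ if and only if*

$$x^*\in\partial f(x)+\bigcup_{\lambda\in S^+,\ \lambda h(x)=0}\partial(\lambda h)(x)+N_C(x). \tag{5}$$

*Moreover, $\Omega\setminus M\subset\partial g(\Gamma\cap\operatorname{bd}A)$.*

**Proof.** (i) Since $E$ is convex with nonempty interior, (3) gives $\operatorname{int}E=\operatorname{int}\operatorname{epi}F^*$. Hence $F^*$ is continuous on $\operatorname{int}\operatorname{dom}F^*\supset\Omega$, and $(x^*,r)\in\operatorname{int}\operatorname{epi}F^*\subset E$.

(ii) By (i), $\partial F^*(x^*)$ is a nonempty subset of $X$. If equality holds and $x\in\partial F^*(x^*)$, then

$$F(x)=\langle x^*,x\rangle-g^*(x^*)+\alpha\le g(x)+\alpha\le F(x).$$

So $x\in\Gamma$ and $x^*\in\partial g(x)$. Conversely, these two properties give

$$F^*(x^*)\ge\langle x^*,x\rangle-F(x)=g^*(x^*)-\alpha\ge F^*(x^*),$$

so equality holds and $x\in\partial F^*(x^*)$.

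(iii) Put $w=x^*-u-v$. The quantity $\Phi(x^*,m)-g^*(x^*)+\alpha$ equals

$$[f(x)+f^*(u)-\langle u,x\rangle]+[\lambda h(x)+(\lambda h)^*(v)-\langle v,x\rangle]+[\delta_C^*(w)-\langle w,x\rangle]+[-\lambda h(x)].$$

All four brackets are nonnegative. They vanish simultaneously for some $m$ exactly when (5) holds.

Finally, let $x^*\notin M$. By (i), $F^*(x^*)=g^*(x^*)-\alpha$. By (ii), there is $x\in\Gamma$ with $x^*\in\partial g(x)\cap\partial F(x)$. By (4), $x\notin\operatorname{int}A$. □

Inclusion (5) is the usual optimality condition, derived under closedness conditions in [5], [6]. When $\operatorname{dom}g^*$ is open and $\operatorname{int}E\ne\emptyset$, the proposition shows that $M=\operatorname{dom}g^*$ if and only if (5) holds for all $x\in\Gamma\cap\operatorname{bd}A$ and all $x^*\in\partial g(x)$.

## 4. Exact Farkas lemmas for systems involving convex and DC functions

### 4.1. Farkas lemmas in locally convex and Banach spaces

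**Theorem 4.1.** *Suppose that $\operatorname{dom}g^*$ is open and that $g^*$ is continuous on it. Suppose also that*

(a) *$g$ is finite and continuous at some point, or*

(b) (CC1) *holds.*

*Then* (F1) *holds if and only if $M$ determines $g$ on $A\cap\operatorname{dom}f$. If $g$ is finite and continuous on $X$, then* (F1) *holds if and only if $M$ determines $g$ on $X$.*

**Proof.** Sufficiency is Lemma 2.1(i). Assume (F1), so that $A\cap\operatorname{dom}f\subset\operatorname{dom}g$. For $x\in\operatorname{dom}g$ and $\varepsilon>0$, put

$$\psi(y^*):=g^*(y^*)+g(x)-\langle y^*,x\rangle,\qquad W:=\{\psi<\varepsilon\}.$$

The set $W$ is open and nonempty. We have $g_M(x)=g(x)$ if and only if $W$ meets $M$ for every $\varepsilon>0$. If $W\cap M=\emptyset$, Lemma 3.1 gives

$$F^*=g^*-\alpha\quad\text{on }W. \tag{6}$$

*Case* (a). Let $x\in\operatorname{int}\operatorname{dom}g$ and suppose that $W\cap M=\emptyset$. Near $x$, the function $g$ is continuous and subdifferentiable. For $y^*\in\partial g(y)$,

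$$\psi(y^*)=\langle y^*,y-x\rangle-g(y)+g(x)\le g(2y-x)-2g(y)+g(x),$$

and the right-hand side tends to $0$ as $y\to x$. Hence $\emptyset\ne\partial g(y)\subset W$ for all $y$ near $x$. By (6) and Lemma 3.2, $\partial g(x)\subset W\cap M$, a contradiction. Thus $g_M=g$ on $\operatorname{int}\operatorname{dom}g$.

Now let $x\in\operatorname{dom}g$, $x_0\in\operatorname{int}\operatorname{dom}g$ and $x_t=(1-t)x+tx_0$, with $0<t<1$. Then

$$g(x_t)=g_M(x_t)\le(1-t)g_M(x)+tg(x_0).$$

Letting $t\downarrow0$ and using lower semicontinuity, we get $g(x)\le g_M(x)$. So $M$ determines $g$ on $\operatorname{dom}g$. This also proves the last assertion of the theorem.

*Case* (b). Let $x\in A\cap\operatorname{dom}f$, suppose that $W\cap M=\emptyset$, and pick $x^*\in W$. By (CC1), we can write $x^*=u+w$ with

$$f^*(u)+\delta_A^*(w)\le F^*(x^*)<+\infty. \tag{7}$$

For $t\in[0,1]$, put $u_t:=x^*-tw$. Since $x\in A$,

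$$F^*(u_t)\le f^*(u)+(1-t)\delta_A^*(w)\le F^*(x^*)-t\langle w,x\rangle.$$

By (6), this implies $\psi(u_t)\le\psi(x^*)$ whenever $u_t\in W$. Therefore

$$\{t\in[0,1]\mid u_t\in W\}=\{t\in[0,1]\mid\psi(u_t)\le\psi(x^*)\}.$$

This set is open and closed in $[0,1]$ and contains $0$. Hence $u=u_1\in W$.

We also have $F^*(x^*)\le F^*(u)+\delta_A^*(w)$, because $\operatorname{dom}F\subset A$. Together with (7) and (6), this gives $f^*(u)\le F^*(u)=g^*(u)-\alpha$. The triple $(0,u,0)$ then shows that $u\in M$, a contradiction. □

**Corollary 4.2.** *Let $X$ be a reflexive Banach space, suppose that* (a) *or* (b) *holds, and let $q:=\rho\|\cdot\|^2$ with $\rho>0$. Then the conclusion of Theorem 4.1 holds for the decomposition $f-g=(f+q)-(g+q)$.*

**Proof.** The function $(g+q)^*$ is finite on $X^*$, hence continuous. Adding $q$ preserves (F1) and (a). It also preserves (b), since the continuity of $q$ gives

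$$\operatorname{epi}(F+q)^*=\operatorname{epi}F^*+\operatorname{epi}q^*=\operatorname{epi}f^*+\operatorname{epi}q^*+\operatorname{epi}\delta_A^*=\operatorname{epi}(f+q)^*+\operatorname{epi}\delta_A^*.\qquad\square$$

Case (b) of the corollary has the same hypotheses as the asymptotic lemma [7, Theorem 4.1]. After the change of decomposition, exact multipliers on a determining set of slopes take the place of sequences of multipliers.

For smooth $g$ we obtain density, and we can say exactly when it holds.

**Theorem 4.3 (Farkas lemma on a dense set of slopes).** *Let $X$ be a Banach space and let $g:X\to\mathbb R$ be convex and Fréchet differentiable. With the norm topology on $X^*$, the following statements are equivalent:*

(i) *$X$ is reflexive and $\operatorname{int}\operatorname{dom}g^*\ne\emptyset$;*

(ii) *for all admissible data and all $\alpha$,* (F1) *holds if and only if $M$ is dense in $\operatorname{dom}g^*$;*

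(iii) *for all admissible data and all $\alpha$,* (F1) *implies that $M'$ is dense in $\operatorname{dom}g^*$.*

*If* (i) *and* (F1) *hold and $\operatorname{int}E\ne\emptyset$, then $M$ contains an open set that is dense in $\operatorname{dom}g^*$.*

**Proof.** (i) ⇒ (ii). Density of $M$ implies (F1) by Lemma 2.1. Conversely, assume (F1). We claim that every open set $U\subset\Omega$ on which $F^*=g^*-\alpha$ is contained in $M$.

Indeed, let $x^*\in U$. Since $g^*$ is continuous at $x^*$ and $X$ is reflexive, $x^*=\nabla g(x)$ for some $x\in X$. The derivative of a Fréchet differentiable convex function is norm continuous [13], so $\nabla g(y)\in U$ for $y$ near $x$. Lemma 3.2 proves the claim.

By the claim and Lemma 3.1, every nonempty open subset of $\Omega$ meets $M$. Since $\Omega$ is dense in $\operatorname{dom}g^*$, so is $M$.

If also $\operatorname{int}E\ne\emptyset$, then the set $\Omega_1:=\{x^*\in\Omega\mid F^*(x^*)<g^*(x^*)-\alpha\}$ is open and contained in $M$, by Proposition 3.3(i). By the claim, $\Omega\setminus\operatorname{cl}\Omega_1\subset M$. The union of these two open sets is dense in $\Omega$, which proves the last assertion.

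(ii) ⇒ (iii). This follows from $M\subset M'$.

(iii) ⇒ (i). Write $G:=\operatorname{dom}g^*$ and fix $u_0\in G$. Given $a\in X^*$ and a convex cone $N\subset X^*$ containing $0$, consider the data

$$Z=\mathbb R^N,\quad S=\mathbb R^N_+,\quad C=X,\quad h(x)=(\langle u,x\rangle)_{u\in N},\quad f=g(0)+\langle a,\cdot\rangle,\quad\alpha=0,$$

where $Z$ has the product topology. The functions $\lambda h$, $\lambda\in S^+$, are exactly the elements of $N$. A linear functional that is bounded below is zero, so (1) yields

$$M'\subset(a+N)\cap G. \tag{8}$$

If $N$ is weak\* dense, then $A=\{0\}$ and (F1) holds. Hence (iii) implies:

$$(a+N)\cap G\text{ is dense in }G\text{ for every }a\in X^*\text{ and every weak}^*\text{ dense subspace }N. \tag{9}$$

If $X$ is not reflexive, take $\xi\in X^{**}\setminus X$, $N=\ker\xi$, and $a$ with $\xi(a)\ne\xi(u_0)$. Then $N$ is weak\* dense, while $a+N$ is norm closed and misses $u_0$. This contradicts (9). So $X$ is reflexive.

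Suppose now that $\operatorname{int}G=\emptyset$. We distinguish two cases.

*Case 1: $\operatorname{aff}G\ne X^*$.* Then some nonzero linear form $\xi$ on $X^*$ takes a constant value $c$ on $G$. If $\xi$ is not weak\* continuous, then $N=\ker\xi$ and any $a$ with $\xi(a)\ne c$ contradict (9).

So $\xi=\langle\cdot,d\rangle$ with $0\ne d\in X$, and $g(td)=g(0)+tc$ for all $t$. Take $a=u_0$ and $N=\{u\mid\langle u,d\rangle<0\}\cup\{0\}$. Then $A=\mathbb R_+d$ and $f=g$ on $A$. By (8), $M'\subset\{u_0\}$, so (iii) forces $G=\{u_0\}$. Thus $g=g(0)+\langle u_0,\cdot\rangle$.

Now use instead $Z=\mathbb R$, $S=\mathbb R_+$, $h=\|\cdot\|^2$ and $f=g(0)+\langle a,\cdot\rangle$ with $a\ne u_0$. Then (F1) holds. Inequality (1) reads $\langle a-u_0,x\rangle+\lambda\|x\|^2\ge0$ for all $x$, which is impossible. Hence $M'=\emptyset$, contrary to (iii).

*Case 2: $\operatorname{aff}G=X^*$.* Then $X$ is infinite dimensional. The sets

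$$G_n:=\{u\mid\|u-u_0\|\le n,\ g^*(u)\le g^*(u_0)+n\}$$

are convex and weak\* compact, and they increase to $G$. Put $s_n(x):=\sup_{u\in G_n}\langle u-u_0,x\rangle$.

We claim that, for every $n$ and every $\eta>0$, each closed subspace $Y\subset X$ of finite codimension contains a unit vector $x$ with $s_n(x)\le\eta$. Suppose not. Then the support function of the weak\* closed convex set $G_n-u_0+Y^\perp$ is at least $\eta\|\cdot\|$ on $Y$ and is $+\infty$ off $Y$. This set therefore contains the ball $\eta B_{X^*}$.

Since $G_n$ is bounded and $\dim Y^\perp<\infty$, there is a polytope $\Pi\subset Y^\perp$ with $\eta B_{X^*}\subset G_n-u_0+\Pi$. The polytope $\Pi$ lies in the affine hull of finitely many points of $G$, and the convex hull of these points has nonempty relative interior. Hence $\Pi\subset w+tG$ for some $w\in X^*$ and $t>0$. It follows that

$$\eta B_{X^*}\subset(1+t)G+w-u_0,$$

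contrary to $\operatorname{int}G=\emptyset$. The claim is proved.

In Mazur's construction of a basic sequence [11, Theorem 1.a.5 and Lemma 1.a.6], each new vector may be any unit vector of a certain closed subspace of finite codimension, determined by the preceding vectors. By the claim, we obtain a normalized basic sequence $(x_n)$ with $s_n(x_n)\le4^{-n}$. Let $(x_n^*)$ be a bounded sequence of Hahn-Banach extensions of its coordinate functionals, and put

$$N:=\{u\in X^*\mid\langle u,x_n\rangle=0\text{ for all large }n\},\qquad a:=u_0+\sum_n2^{-n}x_n^*.$$

The subspace $N$ contains every $x_n^*$ and the annihilator of $\{x_n\mid n\ge1\}$. It therefore separates the points of $X$ and is weak\* dense. By (9), there is $x^*\in(a+N)\cap G$. For all large $n$,

$$2^{-n}=\langle x^*-u_0,x_n\rangle\le s_n(x_n)\le4^{-n},$$

which is absurd. □

### 4.2. Farkas lemmas for almost every slope

In this subsection $X=\mathbb R^n$, while $Z$ remains arbitrary. Lebesgue measure is denoted by $\mathcal L^n$.

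We use two properties of the Monge-Ampère measure [10, Chapter 2]. If $\varphi_1,\varphi_2:\mathbb R^n\to\mathbb R$ are convex and $B$ is a Borel set, then $\partial\varphi_1(B)$ is Lebesgue measurable, and

$$\mathcal L^n\big(\partial(\varphi_1+\varphi_2)(B)\big)\ge\mathcal L^n\big(\partial\varphi_1(B)\big). \tag{10}$$

The gradient of a $C^1$ convex function can map a null set onto a set of positive measure. The next lemma shows that this does not happen for the boundary of a convex set. A related nullity statement for boundary slopes is [19, Lemma 5.4].

**Lemma 4.4.** *Let $g:\mathbb R^n\to\mathbb R$ be convex, let $A\subset\mathbb R^n$ be closed and convex, and let $B$ be the set of points of $\operatorname{bd}A$ at which $g$ is differentiable. Then $\mathcal L^n(\nabla g(B))=0$.*

**Proof.** If $\operatorname{int}A=\emptyset$, then $A$ lies in the boundary of a half-space, and we replace $A$ by that half-space. After a translation, we may thus assume $0\in\operatorname{int}A$.

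Let $p$ be the Minkowski gauge of $A$. For $x\in\operatorname{bd}A$ and $\nu\in\partial p(x)$, we have $\langle\nu,x\rangle=1$ and $\nu\in N_A(x)$. The set $B$ is Borel. For $t>0$, put

$$\Sigma_t:=\partial(g+tp)(B)=\bigcup_{x\in B}\big(\nabla g(x)+t\,\partial p(x)\big).$$

Let $H:=(g+\delta_A)^*$, and let $T$ be the set of points where $\partial H$ has more than one element. The set $T$ is null, by [15, Theorem 25.5] and because $\operatorname{bd}\operatorname{dom}H$ is null.

Suppose that $x^*\in\Sigma_s\cap\Sigma_t$ with $s\ne t$. Write

$$x^*=\nabla g(x)+s\nu=\nabla g(y)+t\nu',\qquad x,y\in B,\quad \nu\in\partial p(x),\quad \nu'\in\partial p(y).$$

If $x=y$, pairing with $x$ gives $s=t$. So $x\ne y$. Both points belong to $\partial H(x^*)$, and hence $x^*\in T$.

The measurable sets $\Sigma_t\setminus T$, $t>0$, are therefore pairwise disjoint. Since $\mathcal L^n$ is $\sigma$-finite, one of them is null. For this $t$, (10) gives $\mathcal L^n(\nabla g(B))\le\mathcal L^n(\Sigma_t)=0$. □

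We call a map from an open subset of $\mathbb R^n$ into a vector space **smooth** if, locally, it takes values in a finite-dimensional subspace and is of class $C^\infty$.

**Theorem 4.5 (Farkas lemma with smooth multipliers).** *Let $g:\mathbb R^n\to\mathbb R$ be convex with $\Omega\ne\emptyset$. Suppose that $g$ is differentiable, or merely differentiable at each point of $\Gamma\cap\operatorname{bd}A$. The following statements are equivalent:*

(i) (F1) *holds;*

(ii) *there are an open set $O\subset\operatorname{dom}g^*$ with $\mathcal L^n(\operatorname{dom}g^*\setminus O)=0$ and a smooth map $m:O\to S^+\times\mathbb R^n\times\mathbb R^n$ such that*

$$g^*(x^*)-\Phi(x^*,m(x^*))\ge\alpha\qquad\forall x^*\in O; \tag{11}$$

(iii) *for almost every $x^*\in\operatorname{dom}g^*$, there is $\lambda\in S^+$ satisfying* (1).

**Proof.** (ii) ⇒ (iii) follows from $M\subset M'$. (iii) ⇒ (i) follows from Lemma 2.1, since a subset of full measure is dense in $\operatorname{dom}g^*$.

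(i) ⇒ (ii). Here $\operatorname{int}E\ne\emptyset$. By Proposition 3.3(ii), the set $\Sigma:=\Omega\cap\partial g(\Gamma\cap\operatorname{bd}A)$ equals

$$\{x^*\in\Omega\mid F^*(x^*)=g^*(x^*)-\alpha,\ \ \partial F^*(x^*)\cap\operatorname{bd}A\ne\emptyset\}.$$

It is null by Lemma 4.4. It is closed in $\Omega$, because $F^*$ and $g^*$ are continuous on $\Omega$ and $\partial F^*$ is locally bounded there, with closed graph. So $O:=\Omega\setminus\Sigma$ is open and has full measure in $\operatorname{dom}g^*$.

We first solve (11) by an affine map near a given point $x_0^*\in O$.

Suppose that $F^*(x_0^*)<g^*(x_0^*)-\alpha$. Choose $r\in\mathbb R$ and an $n$-simplex $\Delta\subset O$, with $x_0^*$ in its interior, such that $F^*<r<g^*-\alpha$ on $\Delta$. By Proposition 3.3(i), each vertex $z_i^*$ of $\Delta$ has a triple $m_i$ with $\Phi(z_i^*,m_i)\le r$. Let $m$ be the affine interpolation of these triples on $\Delta$. Joint convexity of $\Phi$ gives $\Phi(x^*,m(x^*))\le r$ on $\Delta$, and (11) follows there.

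Suppose that $F^*(x_0^*)=g^*(x_0^*)-\alpha$. Since $x_0^*\notin\Sigma$, we have $\partial F^*(x_0^*)\subset\operatorname{int}A$. By upper semicontinuity, $\emptyset\ne\partial F^*(x^*)\subset\operatorname{int}A$ for $x^*$ near $x_0^*$. By (4), the map $m(x^*)=(0,x^*,0)$ solves (11) there.

Finally, glue these local solutions with a locally finite $C^\infty$ partition of unity on $O$. The resulting map is smooth. It takes values in $S^+\times\mathbb R^n\times\mathbb R^n$ and satisfies (11), by convexity of $S^+$ and of $\Phi(x^*,\cdot)$. □

The exceptional set can also be measured in $X$ instead of $X^*$. Recall that a finite convex function on $\mathbb R^n$ is differentiable almost everywhere.

**Theorem 4.6.** *For a convex function $g:\mathbb R^n\to\mathbb R$, the following statements are equivalent:*

(i) *for almost every $y$, the tangent hyperplane at $y$ meets the graph of $g$ at only one point, that is, $\partial g^*(\nabla g(y))=\{y\}$;*

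(ii) *for all admissible data and all $\alpha$,* (F1) *holds if and only if $\nabla g(y)\in M$ for almost every $y$.*

**Proof.** (i) ⇒ (ii). Assume (F1). Almost every $y$ is as in (i) and lies outside $\operatorname{bd}A$. For such $y$, the subdifferential of $g^*$ at $x^*=\nabla g(y)$ is a singleton, so $x^*\in\Omega$ [15, Theorem 23.4]. In particular, $\operatorname{int}E\ne\emptyset$. Since $x^*\notin\partial g(\operatorname{bd}A)$, Proposition 3.3 gives $x^*\in M$.

Conversely, if $\nabla g(y)\in M$ almost everywhere, then the finite convex functions $g_M$ and $g$ agree on a dense set, hence everywhere. Lemma 2.1(i) gives (F1).

(ii) ⇒ (i). Suppose that (i) fails. Then, for a non-null set of points $y$, the convex set $\partial g^*(\nabla g(y))$ contains a nondegenerate segment. Every such segment contains a point with a rational coordinate. Hence there are $j\le n$, $r\in\mathbb Q$, $k\in\mathbb N$ and a non-null set $Y$ such that each $y\in Y$ admits a point $x$ with

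$$x_j=r,\qquad\|x\|\le k,\qquad\nabla g(y)\in\partial g(x).$$

Let $c$ exceed the diameter of $\bigcup_{\|x\|\le k}\partial g(x)$. Take $C=\mathbb R^n$, $Z=\mathbb R$, $S=\mathbb R_+$, $\alpha=0$ and

$$h(x)=\max(x_j-r,0)^2,\qquad f(x)=g(x)-c(x_j-r).$$

Then (F1) holds. Let $y\in Y$, let $x$ be as above, and suppose that $x^*=\nabla g(y)\in M'$. Inequality (1) is an equality at $x$, so $x^*\in\partial(f+\lambda h)(x)=\partial g(x)-ce_j$. Thus both $x^*$ and $x^*+ce_j$ lie in $\partial g(x)$, contrary to the choice of $c$. So (ii) fails. □

The following examples show the role of the hypotheses. In each of them, (F1) holds with $\alpha=0$.

**Example 4.7.**

(a) Let $X=Z=C=\mathbb R$, $S=\mathbb R_+$, $h(x)=x^2$, $f(x)=2x$ and $g(x)=|x|$. Then $\operatorname{dom}g^*=[-1,1]$ and $M'=\emptyset$. So differentiability cannot be dropped from Theorems 4.3 and 4.5, nor openness of $\operatorname{dom}g^*$ from Theorem 4.1. The asymptotic lemma of [7] does apply to these data, so it does not by itself produce exact multipliers.

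(b) Keep the constraints of (a). Let $g=\delta_{\{0\}}$, and let $f(x)=-\sqrt x$ for $x\ge0$ and $f(x)=+\infty$ otherwise. Then $g^*=0$ and $M'=\emptyset$. So the alternative "(a) or (b)" cannot be dropped from Theorem 4.1.

(c) Let $X=Z=C=\ell^2$, $S=\{0\}$, $h(x)=(x_k/k)_k$, $f=0$ and $g=\frac12\|\cdot\|^2$. Then $M=M'=h(\ell^2)$, which is dense but meager. So the last assertion of Theorem 4.3 can fail when $\operatorname{int}E=\emptyset$.

## 5. Duality for DC programs with convex constraints

Consider the problem

$$\text{(P)}\qquad\inf\ [f(x)-g(x)]\quad\text{subject to}\quad x\in C,\ h(x)\in-S.$$

Under (CC), the Toland-Fenchel-Lagrange theorem [7, Corollary 5.6] states that

$$\inf(\mathrm P)=\inf_{x^*\in\operatorname{dom}g^*}\ \max_m\ \{g^*(x^*)-\Phi(x^*,m)\}. \tag{12}$$

We keep the same dual function. The dual variable is now a pair $(D,m)$, where $D\subset\operatorname{dom}g^*$ and $m:D\to S^+\times X^*\times X^*$.

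**Theorem 5.1 (Toland-Fenchel-Lagrange duality).** *The equality*

$$\inf(\mathrm P)=\max_{(D,m)}\ \inf_{x^*\in D}\ \{g^*(x^*)-\Phi(x^*,m(x^*))\} \tag{13}$$

*holds, with the maximum attained, in each of the following cases.*

(i) *The hypotheses of Theorem 4.1 hold, and $D$ ranges over the sets that determine $g$ on $A\cap\operatorname{dom}f$.*

(ii) *$X$ is a reflexive Banach space, $g:X\to\mathbb R$ is Fréchet differentiable, $\Omega\ne\emptyset$, and $D$ ranges over the dense subsets of $\operatorname{dom}g^*$.*

(iii) *$X=\mathbb R^n$, $g:\mathbb R^n\to\mathbb R$ is differentiable, $\Omega\ne\emptyset$, $D$ ranges over the open sets of full measure in $\operatorname{dom}g^*$, and $m$ ranges over the smooth maps.*

**Proof.** In all three cases, $D$ determines $g$ on $A\cap\operatorname{dom}f$, by assumption or by Lemma 2.1(ii). Let $\alpha$ be a real number not exceeding the inner infimum in (13). Then $D\subset M$, so $\alpha\le\inf(\mathrm P)$ by Lemma 2.1(i). Thus the inner infimum never exceeds $\inf(\mathrm P)$.

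We have $\inf(\mathrm P)<+\infty$, because $A\cap\operatorname{dom}f\ne\emptyset$. If $\inf(\mathrm P)=-\infty$, then $D=\Omega$ with any constant map $m$ attains the maximum. Otherwise, (F1) holds with $\alpha=\inf(\mathrm P)$. Theorem 4.1, 4.3 or 4.5, respectively, then provides a pair $(D,m)$ whose inner infimum is at least $\alpha$. □

**Example 5.2.** Let $X=C=\mathbb R^2$, $Z=\mathbb R$, $S=\mathbb R_+$ and

$$f(x)=x_1+x_2,\qquad g(x)=\sqrt{1+x_1^2+x_2^2},\qquad h(x)=\sqrt{x_1^2+x_2^2}-x_1.$$

The constraint is the one in Duffin's classical example of a duality gap. Here $A=\mathbb R_+\times\{0\}$ and $\inf(\mathrm P)=-1$. The domain of $g^*$ is the closed unit disc, on which $g^*(a,b)=-\sqrt{1-a^2-b^2}$.

For $x^*=(a,b)$, the value $\Phi(x^*,m)$ is finite exactly when

$$u=(1,1),\qquad v=x^*-u,\qquad(1-a)^2+(1-b)^2\le2\lambda(1-a),$$

and it then equals $0$. No $\lambda$ works at $x^*=(1,0)$. Hence the right-hand side of (12) is $-\infty$.

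On the open unit disc, however, we can take the smooth multiplier

$$\lambda(a,b)=\frac{(1-a)^2+(1-b)^2}{2(1-a)}.$$

The inner infimum in (13) is then $\inf g^*=-1=\inf(\mathrm P)$. The infinite gap in (12) is caused by a single slope.

## 6. Exact Farkas lemmas in the convex setting

If $g=0$, there is only one slope and it cannot be discarded. Convex systems are nevertheless covered by writing $f=(f+q)-q$. We state the result for any continuous convex $g$. In a Hilbert space it is a Farkas-type form of the familiar regularizing effect of a proximal term (cf. [12], [16]).

**Corollary 6.1.** *Let $X$ be a Hilbert space, $g:X\to\mathbb R$ continuous and convex, and $\rho>0$. Then* (F1) *holds if and only if, for every $y\in X\setminus\operatorname{bd}A$ and every $y^*\in\partial g(y)$, there is $\lambda\in S^+$ with*

$$f(x)+\lambda h(x)+\rho\|x-y\|^2\ge g(y)+\langle y^*,x-y\rangle+\alpha\qquad\forall x\in C. \tag{14}$$

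*In particular, $f\ge\alpha$ on $A$ if and only if every $y\notin\operatorname{bd}A$ admits $\lambda\in S^+$ such that $f+\lambda h+\rho\|\cdot-y\|^2\ge\alpha$ on $C$.*

**Proof.** Let $q=\rho\|\cdot\|^2$. Inequality (14) is (1) for the pair $(f+q,g+q)$ and the slope $x^*=y^*+2\rho y$.

Assume (F1). Both $(f+q)^*$ and $(g+q)^*$ are finite and continuous, so Proposition 3.3 applies to this pair, with $\Omega=X^*$. Since $g+q$ is strictly convex, $x^*$ is a subgradient of $g+q$ only at $y$. As $y\notin\operatorname{bd}A$, the proposition yields the multiplier.

Conversely, these slopes determine $g+q$ on $X\setminus\operatorname{bd}A$, which is dense because $A$ is closed. The supremum of the corresponding affine functions is convex and bounded above by $g+q$, hence continuous. So the slopes determine $g+q$ on $X$, and Lemma 2.1(i) gives (F1). □

## References

[1] J. M. Borwein, H. Wolkowicz: Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495–530.

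[2] R. I. Boţ, I. B. Hodrea, G. Wanka: Some new Farkas-type results for inequality systems with DC functions, J. Global Optim. 39 (2007) 595–608.

[3] N. Dinh, M. A. Goberna, M. A. López, M. Volle: Convex inequalities without constraint qualification nor closedness condition, and their applications in optimization, Set-Valued Var. Anal. 18 (2010) 423–445.

[4] N. Dinh, M. A. Goberna, M. Volle: Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria, arXiv:2503.04226 (2025).

[5] N. Dinh, B. S. Mordukhovich, T. T. A. Nghia: Subdifferentials of value functions and optimality conditions for DC and bilevel infinite and semi-infinite programs, Math. Program. 123 (2010) 101–138.

[6] N. Dinh, T. T. A. Nghia, G. Vallet: A closedness condition and its applications to DC programs with convex constraints, Optimization 59 (2010) 541–560.

[7] N. Dinh, G. Vallet, T. T. A. Nghia: Farkas-type results and duality for DC programs with convex constraints, J. Convex Analysis 15 (2008) 235–262.

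[8] D. H. Fang: Stable zero Lagrange duality for DC conic programming, J. Appl. Math. (2012), Article ID 606457.

[9] D. H. Fang, C. Li, K. F. Ng: Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming, SIAM J. Optim. 20 (2009) 1311–1332.

[10] A. Figalli: The Monge-Ampère Equation and Its Applications, European Mathematical Society, Zürich (2017).

[11] J. Lindenstrauss, L. Tzafriri: Classical Banach Spaces I, Springer, Berlin (1977).

[12] J.-J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[13] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Springer, Berlin (1993).

[14] C. Pouchol, E. Trélat, C. Zhang: Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality, arXiv:2603.11859 (2026).

[15] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

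[16] R. T. Rockafellar: Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res. 1 (1976) 97–116.

[17] M. S. Scott: Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244 (2025).

[18] J. F. Toland: Duality in nonconvex optimization, J. Math. Anal. Appl. 66 (1978) 399–415.

[19] G. Uhlmann, P. Zimmermann: Recovery of rough sources in the inverse Monge-Ampère problem, arXiv:2610.17519 (2026).

[20] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, Singapore (2002).
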